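\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Nested Barycentric Approximation of Convex Bodies\\ via a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gottlieb, Kaufman, Kontorovich, Nivasch
and Pele that linear classifiers on nested barycentric coordinates approximate
every convex body. It rests on one observation: splitting each simplex at its
barycenter multiplies the number of simplices by $d+1$, but multiplies a natural
sum of squares by at most $d$. The proof is elementary and self-contained, and
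uses only the weights $0$ and $-1$. It also lowers the bound on the number of
subdivision stages from $2^{O(d)}\ln^2(1/\eps)$ to $O(d^2\ln(1/\eps))$, for
error $\eps\le 1/2$ in dimension $d$.
\end{abstract}

\section{Introduction}

An explicit feature map is useful when it has two properties: (1) it is cheap to
evaluate, and (2) linear classifiers on its features describe a rich family of
regions. The nested barycentric coordinate system of \citet{GKKNP20} obtains the
first property by splitting a simplex in $\R^d$ recursively, and recording only
the $d+1$ barycentric coordinates of a point in its own piece. The second
property is the subject of their main theorem (Theorem~2 of that paper): any
convex body can be approximated arbitrarily well, even if every split is made at
a barycenter.

The obstacle to proving this is that, for $d\ge2$, a split never cuts an edge.
Some pieces therefore remain as long as the original simplex, and one has to
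show that long pieces are rare.

\paragraph{Our contribution.}
We show this with a one-line inequality about a single split
(Lemma~\ref{lem:long}). We also simplify the two other ingredients of the
proof. The weight of a split point just records whether its simplex meets the
body, and the volume near the body is estimated one coordinate at a time
(Lemma~\ref{lem:near}). The result is the full theorem, with a number of stages
that is polynomial rather than exponential in the dimension
(Theorem~\ref{thm:main}).

\subsection{Related Work}

\paragraph{The original proof.}
\citet{GKKNP20} control the diameters through three lemmas. They bound the
distance from a barycenter to a vertex, and deduce that in a block of $d$ stages
at least an $e^{-d}$ fraction of the pieces shrink by a factor $d/(d+1)$. They
then iterate on two levels, repeating blocks until most pieces have shrunk once,
and repeating this procedure until most pieces are small. Their weights are
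chosen by successive minimization, which is supported by a separate theorem on
extending weights under refinement. The volume near the body is estimated
asymptotically, using the monotonicity of surface area. We need none of these
steps.

We do retain the outline of their argument. The uniform subdivision, the removal
of a simplex by a negative weight at its barycenter, the division of the error
into points near the body and points in long simplices, and the closing
half-ball argument are all due to them. Their paper also has conference and
journal versions \citep{GKKNP21,GKKNP24}; we have compared our proof only with
the arXiv version. The estimate by blocks of stages reappears in
\citet[Section~5]{BGKKLRV25}, where it serves to show that the subdivision
vertices are dense.

\paragraph{Sums of squares and random subdivisions.}
Our potential is the sum of squared distances from a set of points to their
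mean. That the mean minimizes this sum is classical, and underlies the $k$-means
iteration \citep{Lloyd82}. \citet{GVW15} use the same quantity as a Lyapunov
function for a different process, in which the point farthest from the mean is
replaced by a random point. The shape of a typical piece under the classical
barycentric subdivision of a triangle, which does cut edges, is studied by
\citet{Hough09} and \citet{DM11}. No result of these papers is used below.

\section{The nested coordinate system}\label{sec:system}

We recall the definitions of \citet{GKKNP20}, first for the embedding
(Section~\ref{sec:emb}) and then for the regions that it describes
(Section~\ref{sec:weights}).

\subsection{Subdivision and embedding}\label{sec:emb}

Fix $d\ge1$ and a regular simplex $S\subset\R^d$ with edges of length $1$. All
simplices are closed. A simplex $T$ with vertices $p_0,\dots,p_d$ has
\emph{barycenter} $b=\frac1{d+1}\sum_i p_i$. To \emph{split} $T$ is to replace
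it by its \emph{children} $T_0,\dots,T_d$, where $T_k$ has the vertex $b$ in
place of $p_k$. The children tile $T$. Each has volume $\vol(T)/(d+1)$, since
$b$ lies at $1/(d+1)$ of the height of $T$ over every facet.

Let $A_0=\{S\}$, and obtain $A_{s+1}$ by splitting every member of $A_s$. The
\emph{$s$-stage uniform subdivision} $A_s$ thus consists of $(d+1)^s$ simplices
of equal volume.

The vertices $q_0,\dots,q_t$ produced by a sequence of splits, starting with
those of $S$, form a \emph{nested system} $B_t$. To embed $x\in S$, write it as
a convex combination of the vertices of a final simplex that contains it. The
vector $\phi_t(x)\in\R^{t+1}$ lists the resulting coefficients, with a zero for
every other vertex. A split leaves the boundary of a simplex intact, so the
simplices meet in common faces, and $\phi_t(x)$ does not depend on which
containing simplex is used.

\subsection{Weights and regions}\label{sec:weights}

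A vector $w\in\R^{t+1}$ places a weight on each vertex, and describes the region
\begin{equation}\label{eq:region}
\tilde P=\{x\in S: w\cdot\phi_t(x)\ge0\}.
\end{equation}
On each final simplex, $w\cdot\phi_t$ is the affine function that interpolates
the weights of the vertices.

\section{Approximation of a convex body}\label{sec:approx}

We now state and prove the approximation theorem. Write $B_\eps(p)$ for the
closed Euclidean ball with center $p$ and radius $\eps$, and put
$X^{(-\eps)}=\{p: B_\eps(p)\subseteq X\}$. The original statement assumes that
$P$ has diameter $1$; this assumption is not needed.

\begin{theorem}\label{thm:main}
Let $P\subseteq S$ be a convex body, let $0<\eps<1$, and let $s$ be an integer
with
\[
s\ \ge\ 3(d+1)\ln\bigl(4d^2/\eps^d\bigr).
\]
The nested system $B_t$ of the $(s+1)$-stage uniform subdivision admits weights
in $\{0,-1\}$ whose region \eqref{eq:region} has both of these properties:
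\begin{enumerate}
\item $\vol(\tilde P\setminus P)<\eps\vol(S)$.
\item $\tilde P^{(-\eps)}\subseteq P\subseteq\tilde P$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
Give the vertices of $S$ weight $0$. Whenever a simplex is split, give its
barycenter weight $0$ if the simplex meets $P$, and weight $-1$ otherwise.

Consider $T\in A_s$. If $T$ meets $P$, then so do all its ancestors. Hence the
vertices and the barycenter of $T$ have weight $0$, and $T\subseteq\tilde P$. If
$T$ misses $P$, then its interior misses $\tilde P$: an interior point has a
positive coefficient at the barycenter, whose weight is $-1$, and no weight is
positive. So if $U$ is the union of the simplices of $A_s$ that meet $P$, then
\begin{equation}\label{eq:U}
P\subseteq U\subseteq\tilde P
\qquad\text{and}\qquad
\vol(\tilde P\setminus U)=0 .
\end{equation}
Both items will follow from the estimate
\begin{equation}\label{eq:goal}
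\frac{\vol(U\setminus P)}{\vol(S)}\ \le\ 4d^2\Bigl(\frac d{d+1}\Bigr)^{s/3}.
\end{equation}

Affine bijections preserve barycenters, convexity and ratios of volumes. While
proving \eqref{eq:goal} we may therefore replace $S$ by
$\Delta=\conv(0,e_1,\dots,e_d)$, where $e_1,\dots,e_d$ is the standard basis. We
first count the long simplices.

\begin{lemma}\label{lem:long}
For every $\rho>0$, at most $2d^{s+1}/\rho^2$ of the $(d+1)^s$ simplices in the
$s$-stage uniform subdivision of $\Delta$ have diameter greater than $\rho$.
\end{lemma}

\begin{proof}
For a simplex $T$ with vertices $p_0,\dots,p_d$ and barycenter $b$, let
$V(T)=\sum_i\|p_i-b\|^2$. Since $\sum_i(p_i-b)=0$, every point $c$ satisfies
\begin{equation}\label{eq:mean}
\sum_i\|p_i-c\|^2=V(T)+(d+1)\|b-c\|^2\ \ge\ V(T).
\end{equation}
Apply \eqref{eq:mean} to each child $T_k$, taking for $c$ its new vertex $b$.
This gives
\begin{equation}\label{eq:key}
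\sum_{k=0}^d V(T_k)\ \le\ \sum_{k=0}^d\ \sum_{i\ne k}\|p_i-b\|^2\ =\ d\,V(T).
\end{equation}
Also $V(\Delta)\le d$, by \eqref{eq:mean} with $c=0$. After $s$ stages, the
values of $V$ therefore sum to at most $d^{s+1}$. A simplex of diameter greater
than $\rho$ has an edge $p_ip_j$ longer than $\rho$, so it contributes at least
$\|p_i-b\|^2+\|p_j-b\|^2\ge\frac12\|p_i-p_j\|^2>\rho^2/2$ to this sum.
\end{proof}

The volume near $P$ is bounded by a standard slicing argument.

\begin{lemma}\label{lem:near}
For every $\rho>0$, the set $\{x\in\Delta: 0<\dist(x,P)\le\rho\}$ has volume at
most $2d^2\rho\vol(\Delta)$.
\end{lemma}

\begin{proof}
Thicken $P$ along one axis at a time: let $P_0=P$ and
$P_j=P_{j-1}+[-\rho e_j,\rho e_j]$. As $P_d=P+[-\rho,\rho]^d$, the set in
question is covered by the $d$ sets $\Delta\cap(P_j\setminus P_{j-1})$. Since
$P_{j-1}$ is convex, a line parallel to $e_j$ meets $P_j\setminus P_{j-1}$ in two
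intervals of length $\rho$, or not at all. The projection of $\Delta$ along
$e_j$ has $(d-1)$-dimensional volume $1/(d-1)!=d\vol(\Delta)$. By Fubini's
theorem, each of the $d$ sets has volume at most $2\rho\cdot d\vol(\Delta)$.
\end{proof}

A point of $U\setminus P$ shares a simplex of $A_s$ with a point of $P$. Either
it is within distance $\rho$ of $P$, or that simplex has diameter greater than
$\rho$. The simplices have equal volumes, so the two lemmas give
\[
\frac{\vol(U\setminus P)}{\vol(\Delta)}
\ \le\ 2d^2\rho+\frac{2d}{\rho^2}\Bigl(\frac d{d+1}\Bigr)^{s}.
\]
For $\rho=(d/(d+1))^{s/3}$ the right side is $(2d^2+2d)\rho\le4d^2\rho$, which
proves \eqref{eq:goal}.

We return to the regular simplex $S$. Since $d/(d+1)<e^{-1/(d+1)}$, it follows
from \eqref{eq:U}, \eqref{eq:goal} and the choice of $s$ that
\begin{equation}\label{eq:final}
\vol(\tilde P\setminus P)<\eps^d\vol(S).
\end{equation}
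As $\eps^d\le\eps$, this gives the first item.

For the second item, \eqref{eq:U} already shows that $P\subseteq\tilde P$.
Suppose that $B_\eps(p)\subseteq\tilde P$ for some $p\notin P$. By convexity,
some half-ball of radius $\eps$ centered at $p$ misses $P$, and so lies in
$\tilde P\setminus P$. Now $S$ fits in a half-ball of radius $1$ centered at one
of its vertices, so a half-ball of radius $\eps$ has volume at least
$\eps^d\vol(S)$. This contradicts \eqref{eq:final}. Hence
$\tilde P^{(-\eps)}\subseteq P$, and Theorem~\ref{thm:main} is proved. \qed

\section{Discussion and future work}

We have derived the approximation theorem from the single-split inequality
\eqref{eq:key}. The same argument gives a little more.

\paragraph{Size of the system.}
For $\eps\le1/2$, Theorem~\ref{thm:main} uses $O(d^2\ln(1/\eps))$ stages. In
fixed dimension the number of simplices is thus polynomial in $1/\eps$, whereas
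the original bound of $2^{O(d)}\ln^2(1/\eps)$ stages gives a quasi-polynomial
number. If only $P\subseteq\tilde P$ and the first item are wanted, then
\eqref{eq:goal} shows that $s\ge3(d+1)\ln(4d^2/\eps)$ is enough.

\paragraph{Strict signs.}
Our classifier takes the value $0$ on $P$, which \eqref{eq:region} permits, but
nothing depends on this tie. Adding $\eta>0$ to every weight adds $\eta$ to
$w\cdot\phi_t$, making it positive on $P$. As $\eta\downarrow0$ the resulting
regions decrease to $\tilde P$. For small $\eta$ they therefore still satisfy
the strict inequality \eqref{eq:final}, and with it both items of the theorem.

\paragraph{Non-convex sets.}
Convexity is needed only to bound the number of stages. Let $P\subsetneq S$ be
any nonempty compact set. The set in Lemma~\ref{lem:near} decreases to the empty
set as $\rho\downarrow0$, so its volume tends to $0$. Choosing first $\rho$ and
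then $s$, we see from Lemma~\ref{lem:long} alone that
$\vol(\tilde P\setminus P)\to0$ as $s\to\infty$. Moreover, the function
$p\mapsto\vol(B_\eps(p)\setminus P)$ is continuous and positive on the closure
of $S\setminus P$, so it has a positive minimum there. Once
$\vol(\tilde P\setminus P)$ is below this minimum,
$\tilde P^{(-\eps)}\subseteq P$. Both items thus hold for all large $s$.

\medskip
A natural next step is to look for a similar potential for the data-dependent
splitting rule of \citet{GKKNP20}, under which the children of a simplex no
longer have equal volumes.

\end{document}
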